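# A topological obstruction to the continuation from a flat to a round Earth model in the coplanar orbit transfer problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerf, Haberkorn and Trélat solve the minimum consumption coplanar orbit transfer problem by deforming a flat Earth model into the round one, and they ask whether this procedure works for every transfer. We show that it does not. For every $R\geq4$ we construct an open set of transfers between highly eccentric orbits, with ratio of apogee radii close to $R$, for which the set of Pontryagin extremals of their family of problems is disconnected when the thrust is large enough. The optimal transfer exists and stays above the Earth, but no continuous path of extremals joins it to a flat solution. Every round Earth extremal that can be reached needs more than $R^2/2$ times the optimal velocity increment. The two continuation parameters may follow any path. The final time may also vary, in a compact range that contains the times used by the procedure.

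**Keywords:** orbit transfer problem; optimal control; Pontryagin Maximum Principle; continuation; conjugate point.

## 1 Introduction

Shooting methods compute fuel optimal orbit transfers accurately, provided that a good initial adjoint vector is known. Cerf, Haberkorn and Trélat [3] obtain one by continuation. They start from a flat Earth with constant gravity, switch on the variation of gravity with a parameter $\lambda_1$, and then switch on the curvature terms with a parameter $\lambda_2$ (see also the survey [14]). Their first open question is whether this works for every coplanar transfer. They suspect that the space of continuation paths may fail to be connected.

Multiple extremals in transfer problems have been found numerically by Oberle and Taubert [10] and by Taheri and Junkins [12]. Caillau and Farrés [2] study numerically how homotopies behave in the presence of local optima, for a minimum time problem. On the theoretical side, convergence properties of a homotopy on the cost are proved in [6], second order conditions for local optimality in [5], and conditions for the feasibility of a continuation are discussed in [13]. Multiplicity alone does not settle the question, since a path of extremals may turn, bifurcate and still arrive at the best one. We know of no earlier proof that the continuation of [3] can fail.

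In this article we exhibit a set of extremals that is both open and closed, contains all flat solutions, and misses the optimal transfer. The mission is to raise the apogee of a very eccentric orbit, starting from its apogee. The flat solution thrusts upward at once. The optimal transfer first falls toward the Earth, where thrust changes the energy much more cheaply. This is the classical Oberth effect, and we prove that the continuation cannot find it. We use the impulsive limit of Lawden [8] and Neustadt [9], and the Riccati method for disconjugacy [7]. The main new ingredient is an inequality for the vertical ascent that holds for all values of the curvature parameter (Lemma 2).

This paper is organized as follows. The rest of this section states the problem and the result. Section 2 treats the flat model, Section 3 constructs the open and closed set, and Section 4 treats the round model. The theorem is proved in Section 5. Three standard facts are collected in the appendix.

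### 1.1 The family of optimal control problems

Choose units in which the gravitational constant, the initial radius and the initial mass are equal to $1$. Denote by $r_T$ the radius of the Earth, by $r$ the distance to its center, by $v$ and $w$ the horizontal and vertical velocities, and by $T$ the maximal thrust. The family of control systems [3, (20)] is

$$
\dot r=w,\qquad \dot v=a_v-\lambda_2\frac{vw}{r},\qquad \dot w=a_w-g(r)+\lambda_2\frac{v^2}{r},\qquad \dot m=-\beta T|u|, \tag{1}
$$

where $(\lambda_1,\lambda_2)\in[0,1]^2$, $\beta>0$ and

$$
a=(a_v,a_w)=\frac{T}{m}u,\qquad |u|\leq1,\qquad g(r)=\big(r_T+\lambda_1(r-r_T)\big)^{-2}.
$$

We omit the downrange. Its final value is free and it does not enter (1), so its adjoint variable vanishes. Trajectories must keep $m>0$ and stay in the domain where (1) is defined.

The problem $(\mathbf{OCP})_{\lambda_1,\lambda_2}$ is to maximize $m(t_f)$ under the conditions

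$$
(r,v,w,m)(0)=(1,v_0,w_0,1),\qquad (r,v,w)(t_f)=(r_f,v_f,0). \tag{2}
$$

Equivalently, one minimizes the velocity increment

$$
J=\int_0^{t_f}|a|\,dt=-\frac1\beta\log m(t_f).
$$

The round Earth problem is $(\mathbf{OCP})_{1,1}$. The procedure of [3] first moves $\lambda_1$ from $0$ to $1$, with $\lambda_2=0$ and $t_f$ free. It then freezes $t_f$ and moves $\lambda_2$ from $0$ to $1$.

### 1.2 Extremals and continuation paths

Set $p=(p_v,p_w)$ and $\Phi=|p|/m-\beta p_m$. An *extremal* is a solution of (1)–(2) that satisfies the Pontryagin Maximum Principle [11]. This means that there is a nonzero adjoint vector $(p_r,p_v,p_w,p_m)$ with $p_m(t_f)\geq0$ and

$$
\begin{aligned}
\dot p_r&=-\lambda_2p_v\frac{vw}{r^2}+p_w\Big(g'(r)+\lambda_2\frac{v^2}{r^2}\Big), &\qquad \dot p_v&=\lambda_2\frac{p_vw-2p_wv}{r},\\
\dot p_w&=-p_r+\lambda_2\frac{p_vv}{r}, &\qquad \dot p_m&=\frac{T}{m^2}\,p\cdot u,
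\end{aligned} \tag{3}
$$

such that, almost everywhere, $p\cdot u=|p||u|$, $u=0$ if $\Phi<0$, and $|u|=1$ if $\Phi>0$. Abnormal extremals and singular arcs are allowed. It follows that

$$
\dot\Phi=\frac1m\frac{d|p|}{dt},\qquad \frac{d}{dt}(\beta mp_m)=\beta T\max(\Phi,0). \tag{4}
$$

The equations for $(p_r,p_v,p_w)$ are linear and homogeneous. If this vector vanishes, then $p_m$ is a positive constant and $u\equiv0$.

A *flat extremal* is an extremal with $\lambda_2=0$ whose Hamiltonian is zero, which is the condition for a free final time.

Fix $R>1$. Let $t_*(\lambda_1)$ be the duration of a vertical free fall from rest at $r=R$ down to $r=1$, in the gravity field $g$. Given $N\geq2$ and $\eta\in(0,1)$, let $\mathcal P$ be the set of triples $(\lambda_1,\lambda_2,t_f)$, with $(\lambda_1,\lambda_2)\in[0,1]^2$, such that

$$
\frac1N\leq\frac{t_f}{t_*(\lambda_1)}\leq1+\eta,\qquad\text{or}\qquad \lambda_1=1\ \text{ and }\ \frac1N\leq\frac{t_f}{t_*(1)}\leq N. \tag{5}
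$$

Denote by $\mathcal E$ the set of all extremals with parameters in $\mathcal P$. Its topology is given by convergence of the parameters and uniform convergence of the states, time being rescaled to $[0,1]$. A *continuation path* is a continuous path in $\mathcal E$. No regularity or monotonicity is required of it, so it may pass through folds and bifurcations.

### 1.3 Main result

**Theorem 1.** *Let $R\geq4$ and $N\geq2$. There exist $\eta\in(0,1)$ and a nonempty open set $\mathcal U$ of data $(r_T,v_0,w_0,r_f,v_f)$, on which $|r_f-R|<\eta$, the initial and final orbits are ellipses that do not meet the Earth, and assumption (28) of [3] holds, with the following property. For every $\beta>0$ there is $T_0$ such that, for all data in $\mathcal U$ and all $T\geq T_0$:*

1. *The problem $(\mathbf{OCP})_{1,0}$ with free final time has an optimal solution. Every flat extremal, for every $\lambda_1\in[0,1]$, belongs to $\mathcal E$.*
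2. *Every extremal of $(\mathbf{OCP})_{1,1}$ that lies in the same connected component of $\mathcal E$ as a flat extremal satisfies $J>1.2$.*
3. *Let $t_f$ be the final time of any flat extremal with $\lambda_1=1$. Then $(\mathbf{OCP})_{1,1}$ with this final time has an optimal solution. Every optimal solution belongs to $\mathcal E$, stays above the surface of the Earth, and satisfies $J<2.3/R^2$.*

Thus $\mathcal E$ is disconnected. A continuation path issued from a flat extremal either never reaches the round model, or reaches it with a velocity increment more than $R^2/2$ times the optimal one.

Taking $\beta=R$ gives final masses $m(t_f)<e^{-1.2R}$ for the continuation and $m(t_f)>e^{-2.3/R}$ for the optimum. Hence the loss can be as large as conceivable.

**Corollary 1.** *For every $\varepsilon>0$ there are a vehicle and an open set of transfers for which the optimal solution burns less than a fraction $\varepsilon$ of the initial mass, while every round Earth extremal reached by a continuation path from a flat extremal burns more than a fraction $1-\varepsilon$.*

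## 2 Analysis of the flat Earth model

### 2.1 A change of scale

Set $d=r_T+\lambda_1(1-r_T)\in[r_T,1]$ and $k=\lambda_1/d\in[0,1]$. Divide times and $\beta$ by $d$, multiply velocities and $J$ by $d$, and multiply $T$ by $d^2$. The system keeps the form (1), with

$$
g(r)=\big(1+k(r-1)\big)^{-2}. \tag{6}
$$

Note that $k=1$ exactly when $\lambda_1=1$, and then the scaling is the identity.

We use the scaled variables in Sections 2 and 3, and we write $\lambda=\lambda_2$. The time $t_*(\lambda_1)$ becomes a positive continuous function $\hat t(k)$. Set

$$
b=\frac1{\beta T},\qquad V_k=\Big(2\int_1^Rg(r)\,dr\Big)^{1/2},\qquad M=2+2\max\Big(\frac{R-1}{t}+t\Big),
$$

where the maximum is over $k\in[0,1]$ and $\hat t(k)/N\leq t\leq N\hat t(k)$. Since $g\leq1$ for $r\geq1$, one has $V_k+2\leq M$. Since $m(t_f)>0$, every extremal satisfies

$$
\operatorname{meas}\{t:\Phi(t)>0\}<b. \tag{7}
$$

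Finally, $g'\leq0$. Hence a nonzero solution of $\ddot y=-g'(r(t))y$ that has a zero is strictly monotone.

### 2.2 Analysis of extremal equations

The next lemma is a version, for variable gravity and high thrust, of the analysis in [3, Section 2].

**Lemma 1.** *Assume that $|v_0|$, $|v_f|$, $|w_0|$, $|r_f-R|$ and $b$ are small enough, depending only on $R$. Then, uniformly in $k\in[0,1]$, every flat extremal satisfies*

$$
r\geq\tfrac12,\qquad J\leq M,\qquad |v|\leq\max(|v_0|,|v_f|),\qquad t_f=\hat t(k)+O\big(b+|r_f-R|\big).
$$

*Proof.* By (3), $p_v$ is constant, $\dot p_w=-p_r$ and $\ddot p_w=-g'(r)p_w$. The vanishing of the Hamiltonian reads

$$
p_rw-g(r)p_w+T\max(\Phi,0)=0. \tag{8}
$$

By Lemma A of the appendix, we also have:

$(*)$ if $a_w\leq0$ on $[0,t']$, then $r\leq1+O(w_0^2)<(1+R)/2$ on $[0,t']$.

At the final time, (8) gives $p_w(t_f)\geq0$. Let us prove by contradiction that $p_w(t_f)=0$.

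If $p_w(t_f)>0$, then $\Phi(t_f)>0$. Let $(t_2,t_f]$ be the largest interval on which $\Phi>0$ and $p_w>0$. Its length is less than $b$, and $a_w\geq0$ on it. Integrating backward gives $r(t_2)\geq r_f-b^2/2>(1+R)/2$. In particular $t_2>0$. To contradict $(*)$, it suffices to show that $a_w\leq0$ on $[0,t_2]$.

If $p_w(t_2)=0$, then $p_w<0$ on $[0,t_2)$ and we are done. Otherwise $\Phi(t_2)=0$ and $\dot\Phi(t_2)\geq0$, so that $\dot p_w(t_2)\geq0$ by (4). Wherever $\Phi\leq0$ and $p_w>0$, equation (8) shows that $\dot p_w=-p_r\neq0$. Hence $\dot p_w(t_2)>0$. Going backward from $t_2$, the inequalities $\dot p_w>0$ and $\Phi<0$ therefore persist as long as $p_w>0$. Before a zero of $p_w$ one has $p_w<0$. In all cases $a_w\leq0$ on $[0,t_2]$.

We conclude that $p_w(t_f)=0$. By $(*)$, $p_w$ is positive somewhere, so it is positive and strictly decreasing on $[0,t_f)$. By (4), $\Phi$ is strictly decreasing. The extremal thus consists of a thrust arc $[0,t_1]$, with $t_1<b$ and $a_w\geq0$, followed by a coast arc. The coast arc ends with $w=0$, whence $w\geq0$ on it and

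$$
w(t_1)^2=2\int_{r(t_1)}^{r_f}g(r)\,dr .
$$

On $[0,t_1]$ one has $\dot w\geq-g(r)$. This gives first $r\geq1-O(b)$, then $w(t_1)=O(1)$, and then $w_0-O(b)\leq w\leq w(t_1)+O(b)$. Therefore $r=1+O(b)$ on $[0,t_1]$, and the estimates on $r$ and $t_f$ follow.

Finally, $v$ is monotone because $p_v$ is constant, and

$$
J\leq|v_f-v_0|+w(t_1)-w_0+\int_0^{t_1}g(r)\,dt\leq V_k+1.\qquad\square
$$

## 3 A set of extremals that the continuation cannot leave

This section is devoted to the following a priori estimate, valid for every $R>1$.

**Proposition 1.** *Let $\varepsilon>0$. For every small enough $\delta>0$, the following holds. Assume that (5) is satisfied with $\eta=\delta^2$, and that $|v_0|$, $|v_f|$, $|w_0|$, $|r_f-R|$ and $b$ are at most $\delta^2$. Then every extremal such that*

$$
r\geq\tfrac12,\qquad J\leq M,\qquad |v|\leq\delta \tag{9}
$$

*actually satisfies*

$$
r>1-\varepsilon,\qquad V_k-\varepsilon<J<M-1,\qquad |v|<\delta/2. \tag{10}
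$$

### 3.1 An inequality for the vertical ascent

The next lemma expresses that a vertical ascent with two impulses has no conjugate point in the horizontal direction.

**Lemma 2.** *Assume that $k=1$ or $t_f\leq\hat t(k)$. Let $r$ and $y$ solve $\ddot r=-g(r)$ and $\ddot y=-g'(r)y$ on $[0,t_f]$, with $|y|\leq1$ and*

$$
r(0)=1,\quad r(t_f)=R,\quad y(0)=|y(t_f)|=1,\quad \dot r(0)=W_0,\quad \dot r(t_f)=-y(t_f)W_1,
$$

*where $W_0,W_1>0$. Then, for every $\lambda\in[0,1]$,*

$$
I:=2\lambda\int_0^{t_f}y\,r^{-2\lambda-1}\,dt<\frac1{W_0}+\frac{R^{-2\lambda}}{W_1}. \tag{11}
$$

*Proof.* Write $w=\dot r$. The quantity $H_0=-\dot yw-g(r)y$ is constant.

Assume first that $y(t_f)=-1$. Then $w\geq W_1>0$ on $[0,t_f]$. Since $\dot y(t_f)\leq0$, one has $H_0>0$. Moreover,

$$
\frac d{dt}\Big(r^{-2\lambda}\frac yw\Big)=-\frac{H_0\,r^{-2\lambda}}{w^2}-2\lambda y\,r^{-2\lambda-1},
$$

and integration gives (11).

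Assume now that $y(t_f)=1$, so that $w(t_f)=-W_1<0$. Let $\rho$ be the free fall from rest at $R$. By Lemma A, the function $s\mapsto r(t_f-s)-\rho(s)$ is nonnegative. It is then convex, and its initial slope is positive. Hence $t_f>\hat t(k)$, so that $k=1$ and $g(r)=r^{-2}$.

The function $y$ has equal end values, so it has no zero and is positive. Evaluating $H_0$ at the time where $w=0$ gives $H_0<0$. Set $\kappa=-r^2\dot y$. Then $\kappa w=y+r^2H_0$ and $\dot\kappa=2rH_0$, whence

$$
\frac d{dt}\big(r^{-2\lambda}\kappa\big)=2(1-\lambda)H_0\,r^{1-2\lambda}-2\lambda y\,r^{-2\lambda-1}.
$$

Since $\lambda\leq1$ and $H_0<0$, we obtain

$$
I\leq\kappa(0)-R^{-2\lambda}\kappa(t_f)=\frac{1+H_0}{W_0}+R^{-2\lambda}\,\frac{1+R^2H_0}{W_1},
$$

which implies (11). $\square$

### 3.2 Proof of Proposition 1

Suppose that the statement is false. Then there is a sequence of extremals, with $\delta=\delta_n\to0$, that satisfy the assumptions and (9) but not (10). We pass to subsequences freely, and we often omit the index $n$.

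The parameters $(k,\lambda,t_f)$ converge, and their limit satisfies $k=1$ or $t_f\leq\hat t(k)$. The time intervals are identified by linear changes of time that tend to the identity.

**Step 1: compactness.** One has $\frac d{dt}\sqrt{v^2+w^2}\leq|a|+4$, so $r$ and $w$ are uniformly bounded. Thus $r_n$ converges uniformly.

The control is not identically zero, because a coast arc conserves $\frac12(v^2+w^2)+\int_1^rg$ and cannot reach $r_f$. We may therefore normalize $(p_r,p_v,p_w)$ to have supremum norm $1$. By (3), these functions are uniformly Lipschitz, and they converge uniformly to a nonzero limit. In the limit,

$$
\dot p_w=-p_r,\qquad \ddot p_w=-g'(r)p_w .
$$

In particular the limit of $p_n$ is not identically zero.

**Step 2: the thrust concentrates where $|p|$ is maximal.** Set $\theta=\beta mp_m$, so that $m\Phi=|p|-\theta$. By (4), $\theta$ is nondecreasing and varies only where $\Phi>0$. Let $t_0$ be the first time at which $\Phi\leq0$. By (7), $t_0<b$.

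Consider a component of $\{\Phi>0\}$ located after $t_0$, with endpoints $s<s'$. One has $\theta(s)=|p(s)|$ and $\theta(s')\leq|p(s')|$. Summing over these components and using (7), we get $\theta(t_f)-\theta(t_0)=O(b)$.

Every time lies within $b$ of a time where $\Phi\leq0$. Hence $|p|\leq\theta(t_0)+O(b)$ on $[0,t_f]$. Conversely, $|p|\geq\theta(t_0)-O(b)$ almost everywhere on $\{u\neq0\}$. Indeed, after $t_0$ this follows from $\Phi\geq0$. Before $t_0$ it follows from $t_0<b$ and $|p(t_0)|=\theta(t_0)$.

Multiply the adjoint vectors by a fixed constant, so that the limit satisfies $\max|p|=1$. Then $|p_n|\to1$ uniformly on $\{u_n\neq0\}$, up to null sets. Hence

$$
a_n=\sigma_np_n,\qquad\sigma_n\geq0,\qquad\int\sigma_n\,dt=J_n+o(1).
$$

The measures $\sigma_n\,dt$ converge weakly to a measure $\sigma$ supported in $\{|p|=1\}$. The limit radius satisfies

$$
\ddot r=-g(r)+p_w\sigma,\qquad r(0)=1,\quad r(t_f)=R,\quad\dot r(0^-)=\dot r(t_f^+)=0. \tag{12}
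$$

In particular $\sigma\neq0$.

**Step 3: the limit is a vertical ascent.** Introduce $\ell=r^\lambda v$ and $q=r^{-\lambda}p_v$. By (1) and (3), each extremal satisfies exactly

$$
\dot\ell_n=r_n^{2\lambda}\sigma_nq_n,\qquad \dot q_n=-2\lambda\,p_{w,n}\,r_n^{-2\lambda-1}\ell_n. \tag{13}
$$

By (9), $\ell_n=O(\delta_n)$, so $\dot q_n=O(\delta_n)$. On the other hand,

$$
\int_0^{t_f}r_n^{2\lambda}\sigma_nq_n\,dt=\ell_n(t_f)-\ell_n(0)=O(\delta_n^2).
$$

Since $\sigma\neq0$, it follows that $q_n=O(\delta_n)$. In the limit, therefore, $p_v=0$ and $|p|=|p_w|$.

We claim that $\sigma$ is supported in $\{0,t_f\}$. If $k>0$, then $g'<0$, so $|p_w|$ cannot reach its maximum at an interior point. If $k=0$, then $p_w$ is affine, and only the cases $p_w\equiv\pm1$ remain. The case $p_w\equiv-1$ would give $r\leq1$. If $p_w\equiv1$, integrating (12) backward gives

$$
1=R-\frac{t_f^2}2+\int t\,d\sigma(t).
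$$

Since $t_f^2\leq\hat t(0)^2=2(R-1)$, the measure $\sigma$ is concentrated at $0$. The claim is proved.

Let $W_0$ and $W_1$ be the masses of $\sigma$ at $0$ and $t_f$. On $(0,t_f)$ the function $r$ is a coast arc, so it is concave and $r\geq1$. Since $\dot r(0^+)=p_w(0)W_0$ must be positive, $W_0>0$ and $p_w(0)=1$. Also $\dot r(t_f^-)=-p_w(t_f)W_1$.

Conservation of energy gives $W_0\geq V_k$. Since $|\ddot r|\leq1$ on $(0,t_f)$, one has $|\dot r|\leq(R-1)/t_f+t_f$, whence $W_0+W_1\leq M-2$. As $J_n\to W_0+W_1$, the bounds on $r$ and $J$ in (10) hold for large $n$.

**Step 4: the horizontal motion.** The functions $q_n/\delta_n$ are uniformly bounded and uniformly Lipschitz. Let $z$ be their uniform limit. By (13),

$$
\frac{\ell_n(t)}{\delta_n}=\int_0^tr_n^{2\lambda}\sigma_n\frac{q_n}{\delta_n}\,ds+O(\delta_n). \tag{14}
$$

For $0<t<t_f$, this tends to the constant $c=W_0z(0)$. Passing to the limit at $t=t_f$, and in the second equation of (13), we obtain

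$$
c+W_1R^{2\lambda}z(t_f)=0,\qquad \dot z=-2\lambda c\,p_w\,r^{-2\lambda-1}.
$$

If $c\neq0$, then $W_1>0$, so $|p_w(t_f)|=1$, and

$$
\frac1{W_0}+\frac{R^{-2\lambda}}{W_1}=\frac{z(0)-z(t_f)}c=2\lambda\int_0^{t_f}p_w\,r^{-2\lambda-1}\,dt .
$$

This contradicts Lemma 2, applied with $y=p_w$.

Hence $c=0$, and then $z\equiv0$. By (14), $\ell_n/\delta_n\to0$ uniformly. The last inequality of (10) thus also holds for large $n$, which is the desired contradiction. $\square$

## 4 Analysis of the round Earth model

In this section $\lambda_1=\lambda_2=1$ and $R\geq4$. For $L>0$, the *reference data* are

$$
(v_0,w_0,r_f,v_f,t_f)=\big(L,\,0,\,R,\,L/R,\,t_*(1)\big). \tag{15}
$$

For small $L$, the two endpoints are the apogees of two ellipses with angular momentum $L$.

**Proposition 2.** *For every small enough $L>0$, there exist a neighborhood of the data (15) and constants $r_1,T_1>0$ with the following property. For all data in this neighborhood, all $\beta>0$ and all $T\geq T_1$, the problem $(\mathbf{OCP})_{1,1}$ has an optimal solution, and every optimal solution satisfies $r\geq r_1$ and $J<2.3/R^2$.*

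The cost bound comes from an explicit transfer. Existence requires more care, because approaching the center makes the thrust more efficient, and we must exclude minimizing sequences that tend to a collision.

### 4.1 Free fall times

For $s>-\sqrt2$, let $f(s)$ be the time needed to reach $r=0$ under $\ddot r=-r^{-2}$, starting from $r=1$ and $\dot r=-s$. The function $f$ is continuous. Starting from a general state $(r,\dot r)$, the time is $r^{3/2}f(-\dot r\sqrt r)$. For $s\geq0$,

$$
f(s)=\int_0^1\Big(s^2+\frac2x-2\Big)^{-1/2}dx,\qquad f(0)=\frac\pi{\sqrt8}<\frac{10}9 .
$$

Differentiating under the integral and using $2/x-2\geq2(1-x)$ gives $0<-f'(s)\leq1$ for $s>0$. Since $r^{3/2}f(-\dot r\sqrt r)$ decreases at unit rate during a fall, we also have

$$
-\Big(1-\frac{s^2}2\Big)f'(s)=1-\frac32sf(s).
$$

Consequently, for $0<s\leq3/10$,

$$
-f'(s)\geq1-\frac53s\geq\frac12,\qquad f(0)-f(s)\geq\frac34s. \tag{16}
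$$

We define $s_*$ by

$$
f(0)+R^{3/2}f(s_*)=t_*(1). \tag{17}
$$

Since $t_*(1)=R^{3/2}\int_{1/R}^1(2/x-2)^{-1/2}dx$, this means that

$$
f(0)-f(s_*)=R^{-3/2}f(0)+\int_0^{1/R}\Big(\frac2x-2\Big)^{-1/2}dx .
$$

For $R\geq4$, the right-hand side is positive and at most

$$
\Big(\frac\pi{\sqrt8}+\Big(\frac23\Big)^{3/2}\Big)R^{-3/2}<\frac53R^{-3/2}<\frac9{40}.
$$

By (16), $s_*$ exists, $0<s_*<3/10$, and

$$
B:=\frac{s_*}{\sqrt R}\leq\frac{20}{9R^2}.
$$

We set

$$
J_1=B+\frac L2\Big(1-\frac3{4R}\Big).
$$

For small $L$, one has $J_1<2.3/R^2$.

### 4.2 A transfer through the perigee

Denote by $E=\frac12(v^2+w^2)-1/r$ the energy and by $\ell=rv$ the angular momentum.

**Lemma 3.** *For small $L$, there is an impulsive transfer with the data (15) whose cost is less than $J_1$.*

*Proof.* Coast from the initial point to the perigee. This takes the time $\pi(2-L^2)^{-3/2}=f(0)+O(L^2)$. The perigee radius is $r_p=L^2/(2-L^2)$, the speed there is $v_p=(2-L^2)/L$, and the energy is $E_0=L^2/2-1$.

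Apply a tangential impulse that raises the energy to a value $E$ close to

$$
E_*=\frac{B^2}2-\frac1R=-\frac1R\Big(1-\frac{s_*^2}2\Big)<-\frac{0.95}R .
$$

The new angular momentum satisfies $\ell^2=L^2+2r_p^2(E-E_0)$. Then coast until $r=R$.

Since $R<1/|E_*|$, Kepler's equation shows that the duration of this second arc is a smooth function of $(E,\ell^2)$ near $(E_*,0)$. For $\ell=0$ it equals $R^{3/2}f(\sqrt{2RE+2})$, whose derivative at $E_*$ is nonzero. By (17) and the implicit function theorem, there is $E=E_*+O(L^2)$ for which the total duration is exactly $t_*(1)$.

The first impulse costs at most $(E-E_0)/v_p=\frac L2(1+E_*)+O(L^3)$. A final impulse of size $B+O(L^2)$ brings the velocity to $(L/R,0)$. The total cost is at most $B+\frac L2(1-0.95/R)+O(L^2)$, which is less than $J_1$ for small $L$. $\square$

### 4.3 Absence of collisions

We call *motion* a solution of the first three equations of (1), with their boundary conditions in (2), for an arbitrary bounded measurable acceleration $a$. Its cost is $\int|a|\,dt$.

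**Lemma 4.** *For small $L$, there exist $r_1>0$ and a neighborhood of the data (15) in which every motion of cost at most $J_1$ satisfies $r\geq r_1$.*

*Proof.* Otherwise there is a sequence of such motions whose data tend to (15) and whose minimal radius, reached at a time $t_m$, tends to $0$. Let $A$ and $A'$ be the limits, along a subsequence, of the costs on $[0,t_m]$ and on $[t_m,t_f]$. Then $A+A'\leq J_1$.

We first bound $A$. One has $\ddot r\geq-r^{-2}-|a|$. Lemma A, applied forward from $0$ and backward from $t_f$, gives

$$
t_m\geq f(A)-o(1),\qquad t_f-t_m\geq R^{3/2}f(A'\sqrt R)-o(1).
$$

Adding these inequalities and using (17), we get

$$
R^{3/2}\big(f(A'\sqrt R)-f(s_*)\big)\leq f(0)-f(A)\leq A .
$$

If $A'<B$, the left-hand side is at least $\frac12R^2(B-A')$ by (16). In all cases, therefore, $A'\geq B-2A/R^2\geq B-A/(2R)$. Together with $A+A'\leq J_1$, this yields

$$
A\leq\frac L2\cdot\frac{1-3/(4R)}{1-1/(2R)}\leq\frac L2\Big(1-\frac1{4R}\Big). \tag{18}
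$$

We now show that this cost is too small to approach the center. Set $Z=-E\ell/2$. Then

$$
-2\dot Z=(\ell v+Er)a_v+\ell w\,a_w,\qquad (\ell v+Er)^2+\ell^2w^2=4E\ell^2+\frac{2\ell^2}r+E^2r^2 .
$$

Assume that $E<0$ and $\ell>0$, and let $e<1$ be the eccentricity of the osculating ellipse. The last expression is convex in $r$. Its values at the perigee and at the apogee are $(1+3e)^2/4$ and $(1-3e)^2/4$, so it is at most $4$. Hence $|\dot Z|\leq|a|$.

The initial value of $Z$ tends to $\frac L2(1-L^2/2)$, which exceeds the bound (18) when $L^2<1/(2R)$. By continuity, there is $\zeta>0$ such that $E<0$, $\ell>0$ and $Z\geq\zeta$ on $[0,t_m]$, for all late terms of the sequence.

On an ellipse, $\ell^2/2\leq r\leq1/|E|=\ell/(2Z)$. Therefore $|\dot\ell|\leq r|a|\leq\ell|a|/(2\zeta)$ on $[0,t_m]$, and

$$
r(t_m)\geq\frac{\ell(t_m)^2}2\geq\frac{\ell(0)^2}2\,e^{-J_1/\zeta}.
$$

This contradicts $r(t_m)\to0$. $\square$

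*Proof of Proposition 2.* By Lemma 3 and Lemma B, there is an admissible trajectory with $J<J_1$ for all data near (15) and all large $T$. Lemma 4 and Lemma C give the existence of an optimal solution. Every optimal solution has $J<J_1<2.3/R^2$, and hence $r\geq r_1$ by Lemma 4. $\square$

## 5 Proof of Theorem 1

**Choice of the data.** Take $\varepsilon=0.02$. Since $V_1=\sqrt{2-2/R}\geq\sqrt{3/2}$, one has $V_1-\varepsilon>1.2$. Fix $\delta\in(0,1)$ as in Proposition 1, and set $\eta=\delta^2$.

Next fix $L\in(0,\eta)$ small enough for Lemma 1 and Proposition 2, and such that $V_1+L<\sqrt2$. Choose $J_2$ with $V_1+L<J_2<\sqrt2$.

Let $\mathcal V$ be a small open neighborhood of $(L,0,R,L/R)$ in the variables $(v_0,w_0,r_f,v_f)$. We require that, on $\mathcal V$:

- $|v_0|$, $|v_f|$, $|w_0|$ and $|r_f-R|$ are less than $\eta$;
- $|w_0|+J_2<\sqrt2$ and $r_f>1+w_0^2/2$;
- both orbits are ellipses with perigee radius larger than $L^2/4$.

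The neighborhood will be shrunk finitely many more times, independently of $r_T$ and $\beta$. Set $r_2=\min(r_1,L^2/4)$ and $\mathcal U=(r_2/2,r_2)\times\mathcal V$. Assumption (28) of [3] reads $r_f>1+r_T^2w_0^2/2$, so it holds on $\mathcal U$.

The scaling of Section 2.1 does not increase $|v_0|$, $|v_f|$ or $|w_0|$. In terms of the original $\beta$ and $T$, the scaled quantity $b$ is at most $2/(\beta Tr_2)$. It is therefore as small as we wish, uniformly in $\lambda_1$, once $T_0$ is large.

**Proof of the first statement.** For $\mathcal V$ small and $T_0$ large, Lemma 1 shows that every flat extremal has its parameters in $\mathcal P$ and satisfies (9).

For existence, take $(\lambda_1,\lambda_2)=(1,0)$. The data (15) are realized by a single initial impulse from $(L,0)$ to $(L/R,V_1)$, whose cost is less than $J_2$. By Lemma B, there is an admissible trajectory with $J<J_2$, for $\mathcal V$ small and $T_0$ large.

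Consider any motion of cost at most $J_2$. By Lemma A, it stays below the free motion with initial velocity $w_0+J_2<\sqrt2$. The latter falls to $r=0$ in finite time, so $t_f$ is bounded. If $r$ has an interior minimum $r_m$, then $w=0$ there. The same comparison, started at that time, gives $1/r_m\leq J_2^2/2+1/r_f<2$. Thus $r\geq1/2$, and Lemma C applies.

**Proof of the second statement.** Let $\mathcal T\subset\mathcal E$ be the set of extremals that satisfy (9) in the scaled variables. The quantities $\min r$, $\max|v|$ and $J=-\beta^{-1}\log m(t_f)$ are continuous on $\mathcal E$, and so is the scaling factor $d$. Hence $\mathcal T$ is closed.

By Proposition 1, $\mathcal T$ is also defined by the strict inequalities (10). Hence it is open. It contains all flat extremals, and therefore their connected components. For $\lambda_1=1$, (10) gives $J>V_1-\varepsilon>1.2$.

**Proof of the third statement.** By Lemma 1, a flat extremal with $\lambda_1=1$ has $t_f=t_*(1)+O(b+|r_f-R|)$. For $\mathcal V$ small and $T_0$ large, Proposition 2 thus applies with this final time. The optimal solutions satisfy $J<2.3/R^2$ and $r\geq r_1>r_T$. They are extremals by the Pontryagin Maximum Principle, and $(1,1,t_f)\in\mathcal P$. $\square$

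**Remark.** Proposition 1 is uniform in the thrust. The conclusion therefore persists if $T$ is also used as a continuation parameter in $[T_0,\infty)$. The gap between (9) and (10) also rules out discrete continuations whose successive trajectories are close enough to each other.

## 6 Conclusion

The continuation from a flat to a round Earth model does not solve every coplanar transfer, and no bound on its ratio to the optimal cost holds over all transfers. The obstruction is topological. Within the range (5), it cannot be removed by better path following, by another path in the square $[0,1]^2$, or by a later continuation on the final time.

The theorem has limits. It does not assert that the continuation converges, only that any result it returns is far from optimal. The orbits are very eccentric and large compared with the Earth, and the bounds on the eccentricity and on the thrust are not explicit. In particular, the result is compatible with the successful computation of [3], whose target is nearly circular.

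Two questions remain open. The first is whether a similar obstruction exists for circular targets. The second is whether one can escape from $\mathcal T$ by using long final times together with $\lambda_1<1$, a case that Lemma 2 does not cover.

## 7 Appendix: comparison, smoothing and existence

**Lemma A.** *Let $g$ be locally Lipschitz and nonincreasing. Let $\ddot r=-g(r)+F$ and $\ddot\rho=-g(\rho)$, with $r(0)=\rho(0)$. If $\dot r(0)+\int_0^tF\geq\dot\rho(0)$ for all $t$, then $r\geq\rho$ as long as both are defined. The same holds with both inequalities reversed.*

*Proof.* On a compact time interval, $x=\rho-r$ satisfies

$$
\dot x(t)\leq\int_0^t\big(g(r)-g(\rho)\big)\,ds\leq C\int_0^t\max(x,0)\,ds .
$$

Gronwall's lemma gives $x\leq0$. The other case is symmetric. $\square$

An *impulsive transfer* consists of finitely many coast arcs in $\{r>0\}$ and of jumps of $(v,w)$, possibly at the endpoints. Its cost is the sum of the norms of the jumps.

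**Lemma B.** *Let $\lambda_1=1$, and fix $\lambda_2$. Suppose that some data $(v_0,w_0,r_f,v_f,t_f)$ admit an impulsive transfer of cost less than $\bar J$. Then there is $T_1$ such that all nearby data admit a trajectory with $J<\bar J$, for all $\beta>0$ and $T\geq T_1$.*

*Proof.* Any positive $r\in W^{2,\infty}$ and any $v\in W^{1,\infty}$ solve the first three equations of (1), with $w=\dot r$, for a unique bounded $a$.

Replace each jump of $(v,w)$ by a linear ramp of duration $\tau$, and integrate $w$ to obtain $r$. Restore the boundary values by adding to $r$ a cubic polynomial, whose coefficients are $O(\tau)$. Outside the ramps, $a=O(\tau)$. On each ramp, $\int|a|$ equals the norm of the jump up to $O(\tau)$. Fix $\tau$ so that the cost is less than $\bar J$.

For nearby data, rescale time linearly, and add a small cubic polynomial to $r$ and a small affine function to $v$. The cost remains less than $\bar J$, and $|a|$ remains bounded by some $T_1$. Since $m=\exp(-\beta\int|a|)\leq1$, the control $u=ma/T$ is admissible for $T\geq T_1$. $\square$

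**Lemma C.** *Let $\lambda_1=1$, with $t_f$ fixed or free. Suppose that some admissible trajectory has $J<\bar J$. Suppose also that, among motions of cost at most $\bar J$, the final time is bounded and $r$ is bounded away from $0$. Then the problem has an optimal solution.*

*Proof.* We use the usual slack variable (see [1]), and replace the mass equation by $\dot m=-\beta T\nu$, with $|u|\leq\nu\leq1$. The velocity sets are now compact and convex. A relaxed trajectory with $m(t_f)\geq e^{-\beta\bar J}$ defines a motion of cost at most $\bar J$, so these trajectories remain in a compact set.

By Filippov's theorem [4], a sequence of trajectories of such a system, with bounded durations and contained in a compact set, has a subsequence converging uniformly to a trajectory. Hence the relaxed problem has an optimal solution.

Apply the Maximum Principle to this solution. The maximization condition gives $|u|=\nu$ wherever $p\neq0$. If $p$ vanishes on a set of positive measure, then $p=\dot p=0$ at some time. By (3), $(p_r,p_v,p_w)$ then vanishes identically, so $p_m$ is a positive constant and $\nu=0$. In both cases $|u|=\nu$ almost everywhere, and the solution is admissible for (1). $\square$

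## References

[1] B. Açıkmeşe, S. R. Ploen, *Convex programming approach to powered descent guidance for Mars landing*, J. Guidance Control Dyn. **30** (2007), 1353–1366.

[2] J.-B. Caillau, A. Farrés, *On local optima in minimum time control of the restricted three-body problem*, in: Recent Advances in Celestial and Space Mechanics, Springer, 2016.

[3] M. Cerf, T. Haberkorn, E. Trélat, *Continuation from a flat to a round Earth model in the coplanar orbit transfer problem*, Optimal Control Appl. Methods **33** (2012), 654–675.

[4] L. Cesari, *Optimization: Theory and Applications*, Springer-Verlag, 1983.

[5] Z. Chen, J.-B. Caillau, Y. Chitour, *$L^1$-minimization for mechanical systems*, SIAM J. Control Optim. **54** (2016), 1245–1265.

[6] J. Gergaud, T. Haberkorn, *Homotopy method for minimum consumption orbit transfer problem*, ESAIM Control Optim. Calc. Var. **12** (2006), 294–310.

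[7] P. Hartman, *Ordinary Differential Equations*, Wiley, 1964.

[8] D. F. Lawden, *Optimal Trajectories for Space Navigation*, Butterworths, 1963.

[9] L. W. Neustadt, *A general theory of minimum-fuel space trajectories*, SIAM J. Control **3** (1965), 317–356.

[10] H. J. Oberle, K. Taubert, *Existence and multiple solutions of the minimum-fuel orbit transfer problem*, J. Optim. Theory Appl. **95** (1997), 243–262.

[11] L. Pontryagin, V. Boltyanskii, R. Gamkrelidze, E. Mishchenko, *The Mathematical Theory of Optimal Processes*, Wiley Interscience, 1962.

[12] E. Taheri, J. L. Junkins, *How many impulses redux*, arXiv:1906.01839.

[13] E. Trélat, *Optimal control and applications to aerospace: some results and challenges*, J. Optim. Theory Appl. **154** (2012), 713–758.

[14] J. Zhu, E. Trélat, M. Cerf, *Geometric optimal control and applications to aerospace*, arXiv:1701.06203.
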